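# Aggregating Algorithm for Joint Prediction of Packs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes arrive in packs of $K$ and each is predicted separately, the regret to $N$ experts under logarithmic loss is $K\ln N$. We let the learner forecast a pack jointly, by a mixture of $M$ product distributions, and determine what it gains. For an alphabet of size $A$, the minimax regret is asymptotically $K\ln N/\log_A M$. The upper bound is attained by a deterministic algorithm at all time horizons. It rests on an extension of Hölder's inequality in which the number of components does not depend on $K$. The lower bound covers every way of writing down a forecast and shows that no other format of the same size is asymptotically better than mixtures.

## 1 Introduction

This paper concerns on-line prediction when outcomes are revealed in groups. In the protocol of Adamskiy, Bellotti, Dzhamtyrova and Kalnishkan [ABDK17], the learner commits to predictions for a *pack* of $K$ outcomes, such as the sales of one month, before seeing any of them. They showed that for a mixable loss this multiplies the regret to the best of $N$ experts by $K$. Their upper bound comes from Hölder's inequality, and their lower bound from packs that repeat one example $K$ times.

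The same factor is central to the theory of delayed feedback [WO02, JGS13]. Later work treats irregular delays, batches and feedback graphs [QEZ25, QW26, GS24], still scoring each prediction separately.

A repeated example is hard because the learner cannot say that the outcomes will move together. Under logarithmic loss it could say so by announcing a joint distribution for the pack. The Bayesian mixture of the experts has regret $\ln N$ for every $K$, but it is as large as the whole pool. Between the two extremes lie mixtures of $M$ product distributions, which are used, for instance, to predict several tokens of a text at once [BCO24, HTI+24]. We ask how large a forecast must be to reduce the factor $K$ by a given amount.

For a fixed alphabet of size $A$, we prove that the minimax regret is

$$(1+o(1))\,\frac{K}{\log_A M}\,\ln N \tag{1}$$

as $M\to\infty$ and $\ln N/\ln M\to\infty$, uniformly over $K\ge\log_A M$. Dividing the regret by $b$ takes $A^b$ components, up to factors polynomial in $b$, however long the packs are.

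The lower bound depends only on the size of the forecast. A joint distribution is the same thing as a predictor that receives immediate feedback inside the pack. Even such a predictor has regret of order $K\ln N$ if it must be described by $O(K)$ bits.

The main work lies in the upper bound. The pinning lemma [Mon08, RT12] and the decompositions of Eldan [Eld18] and Austin [Aus20] approximate a distribution by a mixture of products in an average sense, such as relative entropy or transportation distance. The Aggregating Algorithm [Vov90, Vov98] needs more: an inequality at every outcome, with no error term, since errors would accumulate over time. Theorem 1 supplies this inequality. As far as we know, neither it nor (1) was known.

Section 2 recalls the Aggregating Algorithm. Section 3 states the protocol and proves the inequality. Section 4 gives the resulting algorithm and a simple randomised alternative based on pinning. Section 5 proves the lower bound and deduces (1). Section 6 briefly considers other loss functions.

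## 2 Preliminaries

### 2.1 Prediction with Expert Advice

In the logarithmic game on a finite set, a prediction is a probability distribution $q$, and its loss on an outcome $\omega$ is $-\ln q(\omega)$. On trial $t$, experts $\mathcal E_1,\dots,\mathcal E_N$ announce $p_t^1,\dots,p_t^N$, the learner $\mathcal S$ announces $q_t$, and nature announces $\omega_t$. We write $\mathrm{Loss}_T$ for the total loss over $T$ trials.

Throughout, $C$ denotes an absolute constant whose value may change from one occurrence to the next.

### 2.2 Aggregating Algorithm

Given normalised weights on the experts, we regard the expert as drawn at random and omit its index. Probability and expectation refer to this draw. For $X\ge0$ and $s>0$, put $\|X\|_s=(\mathbf E X^s)^{1/s}$. This quantity is non-decreasing in $s$, and the generalised Hölder inequality gives

$$\Big\|\prod_i X_i\Big\|_s\le\prod_i\|X_i\|_{s_i}\qquad\text{whenever}\quad \frac1s\ge\sum_i\frac1{s_i}. \tag{2}$$

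The Aggregating Algorithm with prior $\pi$ and learning rate $s$ uses, on trial $t$, weights proportional to $\pi^ne^{-s\,\mathrm{Loss}_{t-1}(\mathcal E_n)}$.

**Proposition 1** ([Vov90]). *If $q_t(\omega)\ge\|p_t(\omega)\|_s$ for all $t$ and $\omega$, then for all $T$ and $n$,*

$$\mathrm{Loss}_T(\mathcal S)\le \mathrm{Loss}_T(\mathcal E_n)+\frac1s\ln\frac1{\pi^n}.$$

*Proof.* Let $Z_t=\sum_n\pi^ne^{-s\,\mathrm{Loss}_t(\mathcal E_n)}$. The claim is trivial if $Z_T=0$. Otherwise, multiply the inequalities $q_t(\omega_t)^s\ge Z_t/Z_{t-1}$ and keep one term of $Z_T$. ∎

## 3 Joint Prediction of Packs

### 3.1 Protocol

Let $\Omega=\{1,\dots,A\}$ with $A\ge2$. A *product measure* on $\Omega^K$ is a function $\prod_kp_k(\omega_k)$ with non-negative factors. The *mass* of a non-negative function is the sum of its values. Its *rank* is the least number of product measures that add up to it. Thus a probability distribution has rank at most $M$ exactly when it is a mixture of $M$ product distributions.

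**Protocol 1.**

```
FOR t = 1, 2, ...
    each expert n announces a product distribution p_t^n on Ω^K
    learner announces a distribution q_t on Ω^K of rank at most M
    nature announces the pack ω_t in Ω^K
    expert n loses -ln p_t^n(ω_t); learner loses -ln q_t(ω_t)
ENDFOR
```

For $M=1$ this is the protocol of [ABDK17] with logarithmic loss.

Let $R_{\rm det}(K,M,N)$ be the infimum of those $R$ for which a deterministic learner can guarantee $\mathrm{Loss}_T(\mathcal S)\le\mathrm{Loss}_T(\mathcal E_n)+R$ for all $T$ and $n$. Define $R_{\rm rand}(K,M,N)$ in the same way for the expected loss of a randomised learner, with predictions and outcomes fixed in advance. Clearly $R_{\rm rand}\le R_{\rm det}$.

For the rest of this section, fix one trial, the experts' weights, and a real number $b\in[1,K]$. Put

$$s=b/K,\qquad F(\omega)=\|p(\omega)\|_s .$$

We look for a measure $q\ge F$ of small rank and mass at most one. Normalising such a measure can only increase it. For $b=1$, inequality (2) shows that $\prod_k\mathbf E\,p_k(\omega_k)$ works. This is the argument of [ABDK17].

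Define vectors $m_k,d_k\in\mathbb R^A$ and numbers $h,H$ by

$$m_k(a)=\mathbf E\sqrt{p_k(a)},\qquad d_k(a)=\sqrt{p_k(a)}-m_k(a),\qquad h=\sum_k|d_k|^2,\qquad H=\mathbf E h,$$

where $|\cdot|$ is the Euclidean norm. Here $d_k$ and $h$ depend on the expert. We have $\mathbf E d_k=0$ and $|m_k+d_k|=1$, and both $m_k$ and $m_k+d_k$ are non-negative. Hence

$$|m_k|\le1,\qquad \sum_k(1-|m_k|^2)=H,\qquad 2\sum_k\langle m_k,d_k\rangle=H-h,\qquad h\le2K. \tag{3}$$

The number $H$ measures the disagreement among the experts. It governs how much mass we can spare, and it may be arbitrarily small. All errors must therefore be made proportional to $H$.

### 3.2 Mixability for Short Packs

We first allow the rank to depend polynomially on $K$.

**Lemma 1.** *For $0<\varepsilon\le1/4$ there is a measure $q\ge F$ of mass at most $1+5\varepsilon$ and rank at most $A^b(AK/\varepsilon)^C$.*

*Proof.* Put $D=KA^b/\varepsilon^2$. Fix $\omega$ with $F(\omega)\ge\varepsilon A^{-K}$ and let $X=p(\omega)/F(\omega)$. Then $\mathbf EX^s=1$ and $X^s\le A^b/\varepsilon$.

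We claim that $\mathbf E\min(X,D)\ge1-\varepsilon$. This is clear if $\Pr(X>D)\ge1/D$. Otherwise $\mathbf E\min(X,D)^s\ge1-\varepsilon/K$, and so

$$\mathbf E\min(X,D)\ge(1-\varepsilon/K)^{K/b}\ge1-\varepsilon.$$

Draw $j>3DK\varepsilon^{-2}\ln A$ experts independently. By the Chernoff bound, the sample mean of $\min(X,D)$ is below $(1-\varepsilon)^2$ with probability at most $\exp(-\varepsilon^2(1-\varepsilon)j/(2D))<A^{-K}$. Hence one sample works for all the outcomes under consideration. If $\bar p$ is the mean of its predictions, take $q=\varepsilon A^{-K}+(1-\varepsilon)^{-2}\bar p$. ∎

**Lemma 2.** *Let $v_1,\dots,v_K\in\mathbb R^A$ be non-negative vectors of norm at most one, and put $h'=\sum_k|\sqrt{p_k}-v_k|^2$. For $0<\zeta\le1/2$ there is a measure $q\ge F$ of mass at most $1+\zeta\,\mathbf Eh'$ and rank at most $A^b(AK/\zeta)^C$.*

*Proof.* Put $\rho=\zeta/(192A^3K^6)$. Call an expert *near* if $h'\le\rho^2$ and *far* otherwise. The far experts have total weight $f\le\mathbf Eh'/\rho^2$. Since $s\le1$,

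$$F\le\mathbf E[\,p;\ \text{near}\,]+fF_{\rm far},$$

where $F_{\rm far}$ is defined like $F$ from the renormalised weights of the far experts. By Lemma 1 with $\varepsilon=\zeta\rho^2/10$, the second term is dominated by a measure of the required rank and mass at most $f+\zeta\,\mathbf Eh'/2$.

For a near expert, put $e_k(a)=p_k(a)-v_k(a)^2$, so that $|e_k(a)|\le2\sqrt{h'}$. The product measure $\mu(\omega)=\prod_k\big(v_k(\omega_k)^2+1/(AK)\big)$ has mass less than 3.

Expand $p(\omega)=\prod_k\big(v_k(\omega_k)^2+e_k(\omega_k)\big)$. The terms of degree $i$ in $e$ have total absolute value at most $x^i\mu(\omega)$, where $x=2AK^2\sqrt{h'}\le1/2$. The terms of degree three or more therefore have total absolute value at most

$$2x^3\mu(\omega)\le16A^3K^6\rho\,h'\mu(\omega).$$

By Carathéodory's theorem, we can move the weight of the near experts onto at most $(AK)^2+AK+2$ of them while preserving the weighted sums of $h'$, of all $e_k(a)$, and of all products $e_k(a)e_l(a')$. Let $P$ be the weighted sum of predictions after this move. It has mass $1-f$. The terms of degree at most two are unchanged, so

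$$\mathbf E[\,p;\ \text{near}\,]\le P+32A^3K^6\rho\,(\mathbf Eh')\,\mu .$$

The right-hand side has mass at most $1-f+\zeta\,\mathbf Eh'/2$. Adding the two parts proves the lemma. ∎

**Lemma 3.** *There is a measure $q\ge F$ of mass at most one and rank at most $A^b(AK)^C$.*

*Proof.* If $b>K-1$, take $q=\mathbf Ep$, whose rank is at most $A^K\le A^{b+1}$.

Otherwise $K\ge2$ and $1/s\ge1+1/K$. By (3), some position $k$ has $1-|m_k|^2\ge H/K$. Put $u(a)=\|p_k(a)\|_s$. Apply (2) to the factorisation $p_k(a)=p_k(a)^{1/K}p_k(a)^{1-1/K}$, and then the inequality of arithmetic and geometric means. This gives

$$u(a)\le\tfrac1Km_k(a)^2+\big(1-\tfrac1K\big)\mathbf Ep_k(a),\qquad\text{so}\qquad\sum_au(a)\le1-H/K^2 .$$

For each $a$ with $u(a)>0$, multiply the experts' weights by $(p_k(a)/u(a))^s$ and replace their $k$th factors by the point mass at $a$. Let $\mathbf E_a$ and $F_a$ refer to this modified pool. Then $F=\sum_au(a)F_a$.

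Apply Lemma 2 to $F_a$ with $\zeta=K^{-2}$, taking $v_k$ to be the indicator of $a$ and $v_l=m_l$ for $l\ne k$. Then $h'\le h$, so we obtain $q_a\ge F_a$ of mass at most $1+K^{-2}\mathbf E_ah$. Moreover,

$$\sum_au(a)\,\mathbf E_ah=\mathbf E\Big[h\sum_au(a)^{1-s}p_k(a)^s\Big]\le H.$$

Thus $q=\sum_au(a)q_a$ has mass at most one. ∎

### 3.3 Mixability for Long Packs

When $K$ is much larger than $b$, a union bound over the outcomes is too expensive. We will show that at each outcome either one fixed product measure dominates $F$, or a member of a short list exceeds $F$ by a factor exponential in $K$. The list then needs very little mass.

The *envelope* of a list of distributions is their pointwise maximum. The next lemma is the standard argument for nets with a margin, combining double sampling [HW87] with a perceptron covering [Zha02].

**Lemma 4.** *Let $\nu$ be a finitely supported probability distribution on product distributions, and let $0<\varepsilon,\delta\le1/2$. There is a list of at most $\delta^{-1}\ln(1/\delta)(A/\varepsilon)^C$ product distributions whose envelope $Q$ satisfies, for all $\omega$ and $v>0$,*

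$$\nu\{p:p(\omega)\ge v\}\ge\delta\quad\Longrightarrow\quad Q(\omega)\ge e^{-\varepsilon K}v .$$

*Proof.* Put $\tilde p_k=(1-\varepsilon/4)p_k+\varepsilon/(4A)$. Then $\tilde p\ge e^{-\varepsilon K/2}p$. We can write $\ln\tilde p(\omega)=\langle x,y\rangle$, where $x=(\ln\tilde p_k(a))_{k,a}$ and $y$ is the zero–one vector encoding $\omega$. Here $|y|^2=K$ and $|x|^2\le V:=KA\ln^2(4A/\varepsilon)$. Put $\Delta=\varepsilon K/4$ and $D=\lceil KV/\Delta^2\rceil$. Note that $D$ does not depend on $K$.

Given such vectors $x_1,\dots,x_{2j}$ and $y$, start from $y'=0$. While some $|\langle x_i,y-y'\rangle|$ exceeds $\Delta$, add $\pm(\Delta/V)x_i$ to $y'$, using the sign of that inner product. Each step decreases $|y-y'|^2$ by at least $\Delta^2/V$, so there are at most $D$ steps. Thus a set of at most $(4j+1)^D$ vectors $y'$, determined by the multiset of the $x_i$, approximates every $y$ to within $\Delta$ on all the $x_i$.

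Draw $j\ge8/\delta$ independent samples from $\nu$ and list their smoothed versions. Suppose this list fails at some $(\omega,v)$. By Chebyshev's inequality, with probability at least $1/2$ a second sample of size $j$ contains at least $\delta j/2$ points with $p(\omega)\ge v$. At these points $\langle x,y\rangle$ exceeds all its values on the first sample by more than $2\Delta$. Hence, for some $y'$, the $\lceil\delta j/2\rceil$ largest values of $\langle x,y'\rangle$ all belong to the second sample.

Given the pooled sample, the split into halves is uniform. For fixed $y'$, the last event therefore has probability at most $2^{-\delta j/2}$. So the list fails with probability at most $2(4j+1)^D2^{-\delta j/2}$. This is less than one for $j=\lceil C(D/\delta)\ln(D/\delta)\rceil$. ∎

Now put

$$c=b+1,\qquad\kappa=\frac Kc,\qquad r=\frac K{2c^2},\qquad L=100Ac,\qquad\beta(\omega)=e^H\prod_km_k(\omega_k)^2 .$$

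We have $1/s\ge\kappa+2r$. By (3), the product measure $\beta$ has mass at most one. If $H=0$, all experts of positive weight agree and $F$ is itself a product distribution, so assume $H>0$. We need only consider outcomes with $F(\omega)>0$, and at these all $m_k(\omega_k)$ are positive.

**Lemma 5.** *Fix $\omega$ and $\xi\in(0,1]$. Let $J=\{k:m_k(\omega_k)^2\ge\xi\}$, and suppose at most $r$ positions lie outside $J$. Put*

$$z_k=\frac{d_k(\omega_k)}{m_k(\omega_k)},\qquad Y=\frac2\kappa\Big(\sum_{k\in J}z_k-\sum_{k=1}^K\langle m_k,d_k\rangle\Big),\qquad B=\min\{\xi^{-c},\beta(\omega)^{-1/\kappa}\}.$$

*Then $Y^2\le16c^2h/(\xi K)$ and*

$$\Big(\frac{F(\omega)}{\beta(\omega)}\Big)^{1/\kappa}\le1-\frac H{9K}+\mathbf E[Y^2;|Y|\le1]+2B\,\mathbf E[Y^2;|Y|>1]. \tag{4}$$

*Proof.* By Cauchy–Schwarz, each of the two sums in $Y$ has absolute value at most $\sqrt{Kh/\xi}$. This gives the first claim.

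Apply (2) with exponent $1/2$ for each position outside $J$ and exponent $1/\kappa$ for the product over $J$. The left-hand side of (4) is then at most $\mathbf EX$, where

$$X=\Big(e^{-H}\prod_{k\in J}\frac{p_k(\omega_k)}{m_k(\omega_k)^2}\Big)^{1/\kappa}.$$

We have $X\le B$ and $B\ge1$. The $k$th ratio equals $(1+z_k)^2$, which is at most $e^{2z_k}$ because $z_k\ge-1$. By (3), it follows that $X\le e^{Y-h/\kappa}$.

Recall that $e^Y\le1+Y+Y^2$ for $Y\le1$, and that $h\le2K$. If $|Y|\le1$, then

$$X\le e^Y-e^{-1}\big(1-e^{-h/(2K)}\big)\le1+Y+Y^2-\frac h{9K}.$$

If $|Y|>1$, then $X\le1+Y-h/(9K)+2BY^2$. This follows from $X\le e^Y$ when $Y<-1$ and from $X\le B$ when $Y>1$. Take expectations and use $\mathbf EY=0$. ∎

**Lemma 6.** *There is a list of at most $A^bL^C$ product distributions, including the uniform one, whose envelope $Q$ satisfies*

$$F(\omega)>e^{-H/(18c)}\beta(\omega)\quad\Longrightarrow\quad Q(\omega)\ge e^{K/L^5}F(\omega).$$

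*Proof.* Put $\xi=L^{-2}$, and call a symbol $a$ *rare* at position $k$ if $m_k(a)^2<\xi$. For an expert with $h>0$ and for $\theta=\pm L^{-3}\sqrt{K/h}$, let

$$g_k(a)=\begin{cases}m_k(a)^2&\text{if $a$ is rare at $k$},\\ m_k(a)^2+\theta\,m_k(a)d_k(a)+\theta^2d_k(a)^2&\text{otherwise.}\end{cases}$$

Let $g$ be the product of these factors, normalised. It rescales the expert's deviation from the mean to a fixed length. Let $\nu$ be the law of $g$ when the sign is uniform and the expert is chosen with probability proportional to its weight times $h$.

The list consists of:

1. the uniform distribution;
2. the normalisation of $\prod_k(m_k(\omega_k)^2+2\xi)$;
3. the list of Lemma 4 for the experts' predictions with their weights;
4. the list of Lemma 4 for $\nu$.

In the last two parts take $\varepsilon=L^{-5}$ and $\delta=A^{-c}L^{-5}$. The list then has the stated size. Fix $\omega$ satisfying the hypothesis and omit it from the notation.

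*Case 1: $F\ge e^{K/L^4}\beta$.* Part 1 suffices if $F\le e^{-K/L^5}A^{-K}$. Otherwise $X=(p/F)^s$ satisfies $\mathbf EX=1$ and $X\le2A^b\le A^c$. By (2), $\|p\|_{1/(2K)}\le\beta$, and so

$$\mathbf E\min(X,1)\le\mathbf EX^{1/(2b)}\le(\beta/F)^{1/(2K)}\le1-\frac1{4L^4}.$$

Thus $\mathbf E(X-1)_+\ge1/(4L^4)$. It follows that $X\ge1+1/(8L^4)$ with probability at least $1/(8L^4A^c)\ge\delta$. Part 3 now gives

$$Q\ge F\exp\Big(\frac K{16bL^4}-\frac K{L^5}\Big)\ge e^{K/L^5}F .$$

*Case 2: $F<e^{K/L^4}\beta$.* It is enough to prove $Q\ge e^{2K/L^4}\beta$. Part 1 does this if $\beta\le e^{-2K/L^4}A^{-K}$. We may therefore assume $\beta^{-1/\kappa}\le2A^c$.

Suppose $\omega$ has more than $r$ rare symbols. Before normalisation, the measure in part 2 has mass at most $e^{-H+2A\xi K}$ and value at least $3^r\prod_km_k(\omega_k)^2$. Hence

$$Q\ge e^{r-2A\xi K}\beta\ge e^{K/(4c^2)}\beta\ge e^{2K/L^4}\beta.$$

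Otherwise Lemma 5 applies, with $B\le2A^c$. Call an expert *aligned* if $Y^2>h/(36K)$. Every expert with $|Y|>1$ is aligned. By hypothesis, the left-hand side of (4) is at least $1-H/(18K)$, so

$$\frac H{18K}\le\frac H{36K}+\frac{64A^cc^2L^2}K\,\mathbf E[h;\ \text{aligned}].$$

Consequently, with $\nu$-probability at least $1/(4608A^cc^2L^2)\ge\delta$, the expert is aligned and $\theta$ has the sign of $Y$.

Consider such a choice. The inequality $1+u+u^2\ge e^{u-u^2}$, valid for all real $u$, gives

$$\sum_k\ln\frac{g_k(\omega_k)}{m_k(\omega_k)^2}\ge\theta\sum_{k\in J}z_k-\frac{\theta^2h}\xi .$$

For the normaliser, use $\ln x\le x-1$, identity (3), and Cauchy–Schwarz on the rare symbols:

$$\sum_k\ln\sum_ag_k(a)\le-H+\theta\sum_k\langle m_k,d_k\rangle+|\theta|\sqrt{AK\xi h}+\theta^2h .$$

Subtracting, we obtain

$$\ln\frac g\beta\ge\frac{\theta\kappa Y}2-\frac{2\theta^2h}\xi-|\theta|\sqrt{AK\xi h}\ge\frac K{12cL^3}-\frac{(2+\sqrt A)K}{L^4}\ge\frac{3K}{L^4}.$$

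Part 4 loses at most $K/L^5$ in the exponent, so $Q\ge e^{2K/L^4}\beta$. ∎

We can now remove the dependence on $K$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For all $A\ge2$, all $K$, all real $b\in[1,K]$, and every finite weighted pool of product distributions on $\Omega^K$, some mixture $q$ of at most $A^b(Ab)^{C_0}$ product distributions satisfies*

$$q(\omega)\ge\big(\mathbf E\,p(\omega)^{b/K}\big)^{K/b}\qquad\text{for all }\omega\in\Omega^K.$$

*Proof.* Let $C_1$ be a sufficiently large absolute constant, and note that $L\le(Ab)^9$. If $K\le L^{C_1}$, Lemma 3 proves the theorem. Assume $K>L^{C_1}$.

Let $\bar q$ be the mean of the list in Lemma 6, and let $M_0$ be its length. Put

$$w=1-e^{-H/(18c)},\qquad q=(1-w)\beta+w\bar q .$$

Then $w\ge\min(H,1)/L$, and $q$ has mass at most one and rank at most $M_0+1$. Fix $\omega$ with $F>(1-w)\beta$. It suffices to show that $F-(1-w)\beta\le wQ/M_0$.

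Put $j=\lfloor r\rfloor\ge K/(4c^2)$, and let $\xi$ be the $j$th smallest of the numbers $m_k(\omega_k)^2$. Lemma 5 applies with this $\xi$ and gives $\ln(F/\beta)\le32c\,\xi^{-c-1}H$. Since $1-1/x\le\min(1,\ln x)$,

$$F-(1-w)\beta\le F\min\{1,L\xi^{-c-1}H\}\le wL^2\xi^{-c-1}F .$$

Applying (2) to the positions of the $j$ smallest numbers gives $F\le\xi^j$. Hence $\xi^{-c-1}F\le F^{1-\alpha}$, where $\alpha=(c+1)/j\le8c^3/K\le1/2$. By Lemma 6 and the bound $Q\ge A^{-K}$,

$$F^{1-\alpha}\le e^{-K/(2L^5)}Q^{1-\alpha}\le e^{-K/(2L^5)}A^{8c^3}Q .$$

Finally, $\ln(L^2M_0A^{8c^3})\le CL^3\le K/(2L^5)$ once $C_1$ is large enough. This gives the required bound. ∎

## 4 Algorithms for Joint Prediction of Packs

### 4.1 Deterministic Prediction

Theorem 1 leads to the following *Aggregating Algorithm for Joint Prediction* (AAJ). Its parameters are a prior $\pi$ and a number $b\in[1,K]$.

**Protocol 2.**

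```
(1) set the weight of expert n to π^n
(2) FOR t = 1, 2, ...
(3)     read the experts' predictions and normalise the weights
(4)     announce the mixture q_t given by Theorem 1
(5)     observe the pack ω_t
(6)     multiply the weight of expert n by p_t^n(ω_t)^(b/K)
(7) ENDFOR
```

**Theorem 2.** *AAJ uses forecasts of rank at most $A^b(Ab)^{C_0}$. For all outcomes, all experts' predictions, and all $T$ and $n$, it satisfies*

$$\mathrm{Loss}_T(\mathcal S)\le\mathrm{Loss}_T(\mathcal E_n)+\frac Kb\ln\frac1{\pi^n}.$$

*Proof.* Combine Theorem 1 with Proposition 1. ∎

*Remark 1.* The bound also holds for packs of varying sizes $K_t\le K$. In step (4), apply Theorem 1 with $b_t=\min(b,K_t)$, and note that $b_t/K_t\ge b/K$.

*Remark 2.* A mixture never exceeds its largest component. So a learner restricted to separate predictions attains the same bound if it is told in advance which component is best for the pack. This takes $b\log_2A+O(\log(Ab))$ bits per pack, whatever the pack size.

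### 4.2 Randomised Prediction

We have not optimised $C_0$ or the cost of step (4). If a bound in expectation suffices, the pinning idea of [Mon08, RT12] gives an explicit algorithm with small constants.

Let $b\le K$ be a positive integer. Put $U_i=K(b-i)/(b(K-i))$ for $0\le i<b$, and $U_b=0$. This sequence is non-increasing and starts at one.

On each trial, let $P$ be the weighted mean of the experts' predictions. Draw distinct positions $k_1,\dots,k_b$ uniformly at random, and independently draw $j\in\{0,\dots,b-1\}$ with $\Pr(j\ge i)=U_i$. With $S=\{k_1,\dots,k_j\}$, announce

$$q(\omega)=P(\omega_S)\prod_{k\notin S}P(\omega_k\mid\omega_S).$$

After seeing the pack, multiply the weight of expert $n$ by $\prod_{i=1}^bp^n_{k_i}(\omega_{k_i})$.

**Theorem 3.** *This algorithm uses forecasts of rank at most $A^{b-1}$ and satisfies the bound of Theorem 2 in expectation.*

*Proof.* Each value of $\omega_S$ contributes one product measure, which gives the rank.

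Fix an expert $n$ with positive prior and finite loss. For $0\le i<b$, put

$$\rho_i=\ln\frac{p^n_{k_{i+1}}(\omega_{k_{i+1}})}{P(\omega_{k_{i+1}}\mid\omega_{k_1},\dots,\omega_{k_i})}.$$

The weights are those of the Bayesian mixture run on the sampled outcomes. The sum of all $\rho_i$ over all trials is therefore at most $\ln(1/\pi^n)$.

Given $j$, the position $k_{j+1}$ is uniform outside $S$. So the expected regret on the pack equals the expectation of $\sum_{i<j}\rho_i+(K-j)\rho_j$. After averaging over $j$, the coefficient of each $\rho_i$ is

$$U_{i+1}+(K-i)(U_i-U_{i+1})=K/b.$$

Summing over the trials proves the theorem. ∎

For example, with binary outcomes two components already halve the bound $K\ln N$.

## 5 A Lower Bound

The next bound makes no assumption about the form of the forecasts.

**Lemma 7.** *Suppose the learner's forecasts belong to a fixed set $\mathcal Q$ of distributions on $\Omega^K$. Let $\mathcal Q'$ be a set of at most $e^S$ distributions such that every $q\in\mathcal Q$ satisfies $q\le e^\Delta q'$ for some $q'\in\mathcal Q'$. Let $D\ge2$ be an integer and let $N\ge D^T$. Then every randomised learner has, on some fixed sequence of $T$ packs and product predictions, expected regret at least*

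$$T\,(K\ln A-\Delta-S/D).$$

*Proof.* Draw $x_1,\dots,x_D$ independently and uniformly from $\Omega^K$. For each $q'$, the product $\prod_i\big(A^Kq'(x_i)\big)$ has mean one. We can therefore fix the $x_i$ so that the sum of these products over $\mathcal Q'$ is at most $e^S$. Then every $q\in\mathcal Q$ satisfies

$$-\frac1D\sum_i\ln q(x_i)\ge K\ln A-\Delta-S/D .$$

Index the experts by sequences $(i_1,\dots,i_T)\in\{1,\dots,D\}^T$, duplicating some if necessary. On trial $t$ such an expert predicts the point mass at $x_{i_t}$, which is a product distribution.

Nature picks one sequence uniformly at random and follows its predictions, so one expert has zero loss. On each trial the index $i_t$ is uniform and independent of the learner's forecast. Sum the displayed bound over the trials, and fix a sequence on which the regret is at least its average. ∎

**Corollary 1.** *Let $M\le A^K$ and $\ell=\ln(3AM)$. Then*

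$$R_{\rm rand}(K,M,N)\ge\Big\lfloor\frac{\ln N}{\ell+2\ln\ell+1}\Big\rfloor\Big(1-\frac6\ell\Big)K\ln A .$$

*Proof.* Assume $\ell>6$, since otherwise the claim is trivial. In a mixture of $M$ products, round each $p_k(a)$ up to a multiple of $1/(A\lceil\ell\rceil)$, and each mixing weight up to a multiple of $1/M$. The mass becomes at most $2e^{K/\ell}$. There are at most $8^M(A\lceil\ell\rceil+1)^{AKM}$ possible results.

After normalising them, we can apply Lemma 7 with $\Delta=K/\ell+\ln2$, $S=3AKM\ell$ and $D=\lceil3AM\ell^2\rceil$. Then $\ln D\le\ell+2\ln\ell+1$. Since $\ell\le4K\ln A$,

$$\Delta+S/D\le2K/\ell+\ln2\le6K\ln A/\ell. \qquad ∎$$

Together with Section 4, this gives the result announced in (1).

**Theorem 4.** *Fix $A$. As $M\to\infty$ and $\ln N/\ln M\to\infty$, both $R_{\rm det}(K,M,N)$ and $R_{\rm rand}(K,M,N)$ equal*

$$(1+o(1))\,\frac{K\ln N}{\log_AM},$$

*uniformly over $K\ge\log_AM$.*

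*Proof.* Corollary 1 gives the lower bound. For the upper bound, apply Theorem 2 with the uniform prior and $b=\log_AM-C_0\log_A(A\log_AM)$. For large $M$ we have $1\le b\le K$ and $A^b(Ab)^{C_0}\le M$. ∎

*Remark 3.* Suppose rank $M\le A^K$ suffices in Theorem 1. Letting $N\to\infty$ in Corollary 1 gives $(1-6/\ell)\,b\ln A\le\ell+2\ln\ell+1$. For fixed $A$, this forces $M=\Omega(A^b/b^2)$. Theorem 1 is thus optimal up to its polynomial factor. Corollary 1 also shows that Theorem 3 is asymptotically tight for fixed $b$ when $A\to\infty$ and $\ln N/\ln A\to\infty$.

Now let a *$B$-bit format* be any fixed set of at most $2^B$ distributions on $\Omega^K$. Examples are hidden Markov models and autoregressive networks whose parameters occupy $B$ bits.

**Corollary 2.** *Fix $A$, and let $T\ge\log_2N$, $B/K\to\infty$ and $\ln N/\ln(B/K)\to\infty$. In every $B$-bit format, the minimax regret over $T$ packs is at least*

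$$(1-o(1))\,\frac{K\ln N}{\log_A(B/K)}.$$

*If also $B\le KA^K$ and $\ln\ln(KT)=o(\ln(B/K))$, rounded mixtures of products attain this bound asymptotically.*

*Proof.* Apply Lemma 7 to the first $\lfloor\ln N/\ln D\rfloor$ packs, with $\Delta=0$, $S=B\ln2$ and $D=\lceil(B/K)\ln(B/K)\rceil$. On the remaining packs, let all experts predict perfectly.

For the upper bound, take the forecasts of AAJ. Round the entries of their factors up to multiples of $1/(AKT)$ and their mixing weights up to multiples of $1/(MT)$, then normalise. This adds at most 2 to the total loss and uses $O(MKA\ln(AKT))$ bits. We can therefore take $\ln M=(1-o(1))\ln(B/K)$ in Theorem 4. ∎

When $B=O(K)$, Lemma 7 with a constant $D$ gives regret $\Omega(K\ln N)$, as claimed in the introduction.

## 6 Other Loss Functions

The order $K\ln N/\ln M$ is not special to logarithmic loss. Consider a game with losses in $[0,1]$, and let $\Lambda(\gamma,\omega)\in[0,K]$ be the total loss of a vector of predictions on a pack. Fix $\eta>0$. The learner announces $M$ vectors $\gamma_j$ with probability weights $v_j$ and is charged

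$$-\frac1\eta\ln\sum_{j=1}^Mv_je^{-\eta\Lambda(\gamma_j,\omega)}. \tag{5}$$

In an $\eta$-mixable game, this is the loss guaranteed by merging the $M$ candidates with immediate feedback inside the pack. The idea of sampling several experts to obtain constant regret appears in [BGI+23, SB23]. The following bound quantifies the gain from $M$ samples.

**Proposition 2.** *For $M\ge3$, a randomised learner has expected regret at most $\max\{2/\eta,\ 6K/\ln(M/2)\}\ln N$.*

*Proof.* Put $a=\min\{\eta,\ln(M/2)/(3K)\}$ and $\rho=e^{aK}$, so that $M\ge2\rho^3$. Maintain exponential weights with learning rate $a/2$. On each trial, draw $M$ experts independently and give them equal weights. Replacing $\eta$ by $a$ can only increase (5).

Let $X=e^{-a\Lambda}/\mathbf Ee^{-a\Lambda}\in[1/\rho,\rho]$, and let $\bar X$ be its sample mean. Taylor's formula gives

$$\mathbf E\ln\bar X\ge-\frac{\rho^2\operatorname{Var}X}{2M}\ge-\frac{\operatorname{Var}X}{4\rho}\ge-\mathbf E(\sqrt X-1)^2\ge2\ln\mathbf E\sqrt X .$$

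The expected charge is therefore at most $-(2/a)\ln\mathbf Ee^{-a\Lambda/2}$. These terms telescope as in Proposition 1. ∎

For square loss on $[0,1]$ with $\eta=2$, this order is optimal. Indeed, $e^{-2\gamma^2}+e^{-2(1-\gamma)^2}\le2e^{-1/2}$ for all $\gamma$. On binary outcomes, (5) is thus at least $K/4-\tfrac12\ln(2^Kq(\omega))$ for a distribution $q$ of rank at most $M$ determined by the forecast. The construction behind Corollary 1 then forces regret $(1/4-o(1))K\ln N/\ln M$ in the regime of Theorem 4 with $A=2$.

## 7 Conclusion

Under logarithmic loss, a joint forecast with $M$ components reduces the effective pack size from $K$ to about $K/\log_AM$. Asymptotically, neither randomisation nor a different format of the same size improves on this.

We have proved the sharp constant and the deterministic guarantee only for logarithmic loss and experts with product predictions. Extending them to all mixable games, and to experts that model dependence within a pack, remains open.
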